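\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Dynamics of Boltzmann Q-Learning in Two-Player $2\times n$ Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Boltzmann $Q$-learning in games where one agent has two actions and the other has any number $n$ of actions. For arbitrary payoffs and all positive exploration and learning rates, every trajectory converges to a rest point. No other game format has this property. We determine all possible rest point structures. Counted with multiplicity, the number of rest points is odd and at most $2n-1$, and every configuration of the two-action agent's strategies that obeys these restrictions occurs in some game. The bound is attained even by games with a single Nash equilibrium. Finally, for bounded payoffs and a common exploration rate $T\le1$, the largest possible number of rest points is of order $\min\{n,1/T\}$. Since the rest points are the logit quantal response equilibria, the counting results apply to those equilibria as well.
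\end{abstract}

\maketitle

\section{Introduction}

An agent that uses $Q$-learning~\cite{Watkins} keeps an estimate of the value of each action and favors the actions with higher estimates. When several such agents interact, each one changes the rewards that the others are trying to estimate. With Boltzmann exploration, the joint process is described in continuous time by replicator equations with an entropic term~\cite{Sato,Tuyls}, whose interior rest points are the logit quantal response equilibria~\cite{MP}. Two basic questions are whether learning settles down, and how many outcomes it can have.

Kianercy and Galstyan~\cite{KG} answered both questions for $2\times2$ games. They showed that exploration forces convergence, and that there are one, two or three rest points, organized by a cusp bifurcation. They also found games with a single Nash equilibrium (NE) and several rest points. The $2\times2$ picture was studied further in~\cite{Kaisers,LP,Pangallo}.

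Results for larger games have relied on special payoffs or on strong exploration. Convergence is known for weighted potential games~\cite{LP}, for weighted zero-sum games and their network versions~\cite{LC,LPS}, and for monotone games~\cite{HBP}. Above a threshold on the exploration rates there is a unique, globally attracting rest point~\cite{HBP}; see~\cite{Wang} for a recent sharp spectral criterion for logit fixed points. For $2\times n$ games with general payoffs, the closest results concern rules in which noise is absent or vanishes. Berger~\cite{Berger} proved convergence of fictitious play in nondegenerate $2\times n$ games, and Bravo and Faure~\cite{BF} proved convergence of empirical play for a payoff-based rule with vanishing temperature. Neither describes the rest points at a fixed positive temperature, and we know of no sharp count of those rest points beyond the $2\times2$ case.

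Here we treat all $2\times n$ games at all positive exploration rates. We show that learning always converges (Theorem~\ref{th:conv}). Our main result is an exact description of the possible rest point structures (Theorem~\ref{th:main}). In particular, there are at most $2n-1$ rest points, at most $n$ of them are stable, and both bounds are attained. For comparison, a nondegenerate $2\times n$ game has at most $n+1$ NE~\cite{ITS}. The two counts agree for $n=2$, but for large $n$ exploration nearly doubles the maximum. We then find, up to constant factors, how many rest points can exist at a given exploration rate (Theorem~\ref{th:temp}).

The paper is organized as follows. Section~\ref{sec:dyn} introduces the dynamics and proves convergence. Section~\ref{sec:rest} analyzes the number and stability of the rest points. Section~\ref{sec:ex} gives examples and shows that convergence fails in every other format, and Section~\ref{sec:disc} discusses what remains open. Two constructions, and the proof of convergence for the sampled algorithm, are given in the appendices.

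\section{Dynamics of Q-Learning}
\label{sec:dyn}

\subsection{Two-agent learning}

Let $A_{ij}$ and $B_{ji}$ be the rewards of agents $X$ and $Y$ when $X$ plays $i$ and $Y$ plays $j$. The agents use the strategies $x_i\propto e^{Q^X_i/T_X}$ and $y_j\propto e^{Q^Y_j/T_Y}$, and their $Q$-values evolve according to
\begin{equation}
\dot Q^X=\alpha_X(A{\bf y}-Q^X),\qquad \dot Q^Y=\alpha_Y(B{\bf x}-Q^Y).
\label{eq:Q}
\end{equation}
The exploration rates $T_X,T_Y$ and the learning rates $\alpha_X,\alpha_Y$ are arbitrary positive numbers. In terms of strategies,
\begin{equation}
\frac{\dot x_i}{x_i}=\frac{\alpha_X}{T_X}\Bigl[(A{\bf y})_i-{\bf x}\cdot A{\bf y}+T_X\sum_k x_k\ln\frac{x_k}{x_i}\Bigr],
\end{equation}
and similarly for ${\bf y}$. The system of~\cite{KG} is the case $\alpha_X=T_X$, $\alpha_Y=T_Y$. Finite $Q$-values correspond to interior strategies, so all trajectories and rest points below are interior.

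\subsection{$2\times n$ games}

Suppose that $X$ has two actions and $Y$ has $n\ge2$. Let $x$ be the probability of the first action of $X$, and put
\begin{equation}
L(x)=\ln\frac{x}{1-x},\qquad u=L(x)=\frac{Q^X_1-Q^X_2}{T_X},\qquad v_j=\frac{Q^Y_j}{T_Y}.
\end{equation}
Then $y_j=e^{v_j}/\sum_l e^{v_l}$, and Eq.~\ref{eq:Q} gives
\begin{equation}
\dot u=\alpha_X({\bf a}\cdot{\bf y}-u),\qquad \dot{\bf v}=\alpha_Y({\bf c}\,x+{\bf d}-{\bf v}),
\label{eq:uv}
\end{equation}
where
\begin{equation}
a_j=\frac{A_{1j}-A_{2j}}{T_X},\qquad c_j=\frac{B_{j1}-B_{j2}}{T_Y},\qquad d_j=\frac{B_{j2}}{T_Y}.
\label{eq:acd}
\end{equation}
At any given $T_X,T_Y$, every choice of ${\bf a},{\bf c},{\bf d}\in\mathbb R^n$ comes from some game.

At a rest point ${\bf v}={\bf c}x+{\bf d}$, so a rest point is determined by its coordinate $x$. Write $w_j=e^{d_j}>0$ and
\begin{equation}
Z(x)=\sum_j w_je^{c_jx},\qquad f(x)=\frac1{Z(x)}\sum_j a_jw_je^{c_jx}.
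\end{equation}
The rest points are the solutions of $f(x)=L(x)$, that is, the zeros in $(0,1)$ of
\begin{equation}
F(x)=Z(x)\,[f(x)-L(x)]=\sum_{j=1}^n w_j\,[a_j-L(x)]\,e^{c_jx}.
\label{eq:F}
\end{equation}
The {\em multiplicity} of a rest point is its order as a zero of $F$. The function $F$ is real analytic, and it tends to $+\infty$ as $x\to0$ and to $-\infty$ as $x\to1$. Hence it has finitely many zeros, and their total multiplicity is odd.

\subsection{Exploration causes convergence}

The convergence argument of~\cite{KG} combines volume contraction with the fact that the strategy space is a plane. Here that space has dimension $n$, and we use a Lyapunov function instead.

\begin{theorem}
\label{th:conv}
In every $2\times n$ game, and for all $T_X,T_Y,\alpha_X,\alpha_Y>0$, every trajectory of Eq.~\ref{eq:uv} converges to a rest point.
\end{theorem}

\pf Agent $Y$ is affected by $X$ only through a discounted average of $x$. (A reduction to the plane also underlies Berger's argument~\cite{Berger}.) Choose any $s(0)\in(0,1)$ and let $\dot s=\alpha_Y(x-s)$. Then
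\begin{equation}
{\bf v}(t)-{\bf c}s(t)-{\bf d}=e^{-\alpha_Yt}\,[{\bf v}(0)-{\bf c}s(0)-{\bf d}].
\label{eq:decay}
\end{equation}
The map ${\bf v}\mapsto{\bf a}\cdot{\bf y}$ is Lipschitz, with some constant $K$. Therefore
\begin{equation}
\dot u=\alpha_X[f(s)-u+\epsilon(t)],\qquad |\epsilon(t)|\le K\|{\bf v}(0)-{\bf c}s(0)-{\bf d}\|\,e^{-\alpha_Yt}.
\label{eq:red}
\end{equation}

Let $h(s)=s\ln s+(1-s)\ln(1-s)$, so that $h'=L$, and define
\begin{equation}
D(s,u)=h(s)-su+\ln(1+e^u),\qquad \Phi(s)=h(s)-\int_{1/2}^s f,\qquad V=\alpha_YD+\alpha_X\Phi .
\end{equation}
Here $D\ge0$ is the relative entropy of $(s,1-s)$ with respect to $(x,1-x)$, and $\Phi$ is a free energy. Terms of these two kinds are familiar from zero-sum and potential games, respectively~\cite{HH,LP,LPS}. We have $\partial_sD=L(s)-u$, $\partial_uD=x-s$ and $\Phi'=L-f$, so
\begin{align}
\dot V&=\alpha_Y(x-s)\bigl\{\alpha_Y[L(s)-u]+\alpha_X[f(s)-u+\epsilon]+\alpha_X[L(s)-f(s)]\bigr\}\nonumber\\
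&=-\alpha_Y(\alpha_X+\alpha_Y)(x-s)[L(x)-L(s)]+\alpha_X\alpha_Y(x-s)\,\epsilon .
\label{eq:Vdot}
\end{align}
The terms containing $f$ have cancelled, which is why no assumption on the payoffs is needed.

By Eq.~\ref{eq:uv}, $u$ and ${\bf v}$ are bounded for $t\ge0$. Thus $x$ and $s$ stay in a compact subinterval of $(0,1)$, and $V$ is bounded. Since $L'\ge4$ and $\epsilon$ is integrable, Eq.~\ref{eq:Vdot} gives $\int_0^\infty(x-s)^2dt<\infty$. The first two derivatives of $x-s$ are bounded, so $x-s\to0$ and $\dot x-\dot s\to0$. It follows in turn that $\dot s\to0$, $\dot x\to0$ and $\dot u\to0$. Equation~\ref{eq:red} now gives $f(s)-L(s)\to0$. The limit points of $s(t)$ therefore form a connected set of zeros of $F$, which must be a single point. Finally, ${\bf v}$ converges by Eq.~\ref{eq:decay}. \eop

The same function controls the sampled algorithm, in which an agent sees only its own realized reward. We use the individual $Q$-learning rule of Leslie and Collins~\cite{LC}, with the step capped at one as in~\cite{BF}. In round $k$ the agents draw actions independently from their Boltzmann strategies. If $X$ draws $i$ and receives $R$, it updates only $Q^X_i$, by
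\begin{equation}
Q^X_i\leftarrow Q^X_i+\min\{1,\alpha_X\gamma_k/x_i\}\,(R-Q^X_i).
\label{eq:alg}
\end{equation}
Agent $Y$ does likewise. The steps $\gamma_k>0$ are deterministic, with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

\begin{proposition}
\label{pr:alg}
In every $2\times n$ game, the strategies generated by Eq.~\ref{eq:alg} converge almost surely to those of a rest point.
\end{proposition}

The proof is in Appendix~\ref{app:alg}.

\section{Analysis of Interior Rest Points}
\label{sec:rest}

\subsection{Possible rest point structures}

We describe the rest points of a game by listing their $x$-coordinates, each repeated according to its multiplicity.

\begin{theorem}
\label{th:main}
Fix $n\ge2$ and $T_X,T_Y>0$. A list $0<x_1\le\dots\le x_m<1$ is the list of rest points of some $2\times n$ game if and only if
\[
m\ \text{is odd}\qquad\text{and}\qquad m\le2n-1 .
\]
If in addition $x_1>1/2$, the game can be chosen so that the first action of $X$ is strictly dominant.
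\end{theorem}

We prove necessity here. The games are constructed in Appendix~\ref{app:real}.

\medskip
\noindent{\em Proof of necessity.} We have already seen that $m$ is odd. Terms of Eq.~\ref{eq:F} with equal $c_j$ can be merged, by adding their weights $w_j$ and taking the weighted mean of their $a_j$. So we may assume that there are $r\le n$ terms, with $c_1<\dots<c_r$.

Write $\partial=d/dx$. For real $c$ we have $(\partial-c)\varphi=e^{cx}\partial(e^{-cx}\varphi)$. By Rolle's theorem, applying $\partial-c$ lowers the number of zeros in $(0,1)$, counted with multiplicity, by at most one. This is the device behind Laguerre's extension of Descartes' rule of signs~\cite{PS}. We will find a product of $2r-1$ such operators that maps $F$ to a function with no zeros.

The starting point is the representation
\begin{equation}
L'(x)=\frac1x+\frac1{1-x}=\int_{-\infty}^{\infty}e^{tx}\psi(t)\,dt,\qquad \psi(t)=\min\{1,e^{-t}\},
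\end{equation}
valid for $0<x<1$. Let $p(t)=\prod_l(t-c_l)$ and $p_j(t)=p(t)/(t-c_j)$. The operator $p(\partial)$ annihilates each $e^{c_jx}$, while
\[
p(\partial)\bigl[e^{c_jx}L\bigr]=p_j(\partial)\bigl[e^{c_jx}L'\bigr]=\int e^{tx}p_j(t)\psi(t-c_j)\,dt .
\]
Differentiation under the integral is allowed because $e^{tx}\psi(t)$ decays exponentially in both directions, locally uniformly in $x$. Hence
\begin{equation}
p(\partial)F=-\int e^{tx}G(t)\,dt,\qquad G(t)=\sum_jw_jp_j(t)\psi(t-c_j).
\end{equation}

We now locate the zeros of the continuous function $G$. At $t=c_j$ it equals $w_jp_j(c_j)\ne0$. Elsewhere $G=pW$, with
\begin{equation}
W(t)=\sum_jw_j\,\frac{\psi(t-c_j)}{t-c_j}.
\end{equation}
The function $\psi(t)/t$ equals $1/t$ for $t<0$ and $e^{-t}/t$ for $t>0$, so it is strictly decreasing on each half-line. All the $w_j$ are positive. Thus $W<0$ for $t<c_1$, $W>0$ for $t>c_r$, and $W$ decreases strictly from $+\infty$ to $-\infty$ on each interval $(c_i,c_{i+1})$. So $G$ has exactly $r-1$ zeros $t_1,\dots,t_{r-1}$, and it changes sign at each of them.

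It follows that $G(t)\prod_i(t-t_i)$ has constant sign and vanishes only at the $t_i$. Therefore
\begin{equation}
\prod_{i=1}^{r-1}(\partial-t_i)\;p(\partial)F=-\int e^{tx}\,G(t)\prod_{i=1}^{r-1}(t-t_i)\,dt\ne0\qquad(0<x<1).
\end{equation}
The operator on the left has $2r-1$ factors, so $m\le2r-1\le2n-1$. \eop

For $n=2$, Theorem~\ref{th:main} gives the one, two or three rest points of~\cite{KG}, with the cusp as the triple point. For general $n$, as many as $2n-1$ rest points can merge at once, and every smaller pattern of coincidences with odd total also occurs.

Next, take $2n-1$ distinct points in $(1/2,1)$. The theorem gives a game in which $X$ has a strictly dominant action and all these rest points are simple. Both properties survive small changes of the payoffs, and such a change makes the best reply of $Y$ to the dominant action unique. Hence {\em there is a nonempty open set of $2\times n$ games with a single NE and exactly $2n-1$ rest points}.

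\subsection{Stability analysis}

Differentiating $f$ gives
\begin{equation}
f'(x)=\frac12\sum_{j,l}y_jy_l(a_j-a_l)(c_j-c_l),\qquad y_j=\frac{w_je^{c_jx}}{Z(x)}.
\label{eq:fprime}
\end{equation}
This is the covariance of ${\bf a}$ and ${\bf c}$ under ${\bf y}$. At a rest point, the Jacobian of Eq.~\ref{eq:uv} therefore has characteristic polynomial
\begin{equation}
(z+\alpha_Y)^{n-1}\bigl[(z+\alpha_X)(z+\alpha_Y)-\alpha_X\alpha_Y\,x(1-x)f'(x)\bigr].
\end{equation}
A simple rest point is thus a sink if $f'<L'$, and a saddle with one unstable direction if $f'>L'$. The Lyapunov function also decides the degenerate cases.

\begin{proposition}
\label{pr:stab}
A rest point $x^*$ is asymptotically stable if $F$ changes sign from positive to negative at $x^*$, and is unstable otherwise. There are at most $n$ stable rest points, and exactly $n$ when there are $2n-1$ distinct rest points.
\end{proposition}

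\pf Note that $\Phi'=-F/Z$. In the first case $x^*$ is a strict local minimum of $\Phi$, so $(x^*,u^*)$ is a strict local minimum of $V$. Choose $s(0)=x^*$. Equations~\ref{eq:red} and~\ref{eq:Vdot} give
\[
V(t)\le V(0)+\alpha_XK\|{\bf v}(0)-{\bf v}^*\|\qquad\text{for all }t\ge0 .
\]
So if the trajectory starts close enough to the rest point, $(s,u)$ never leaves a prescribed neighborhood of $(x^*,u^*)$. By Eq.~\ref{eq:decay}, ${\bf v}$ stays close to ${\bf v}^*$. The rest point is isolated, so Theorem~\ref{th:conv} gives asymptotic stability.

In the other case there are points $s_0$ arbitrarily close to $x^*$ with $\Phi(s_0)<\Phi(x^*)$. Start from $s=s_0$, $u=L(s_0)$, ${\bf v}={\bf c}s_0+{\bf d}$. Then $\epsilon\equiv0$ and $V(t)\le\alpha_X\Phi(s_0)<\alpha_X\Phi(x^*)$. The trajectory therefore converges to a different rest point, and $x^*$ is unstable.

Finally, the sign changes of $F$ alternate, and the first and the last are from positive to negative. The count follows from Theorem~\ref{th:main}. \eop

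\subsection{Dependence on the exploration rates}

The games that attain the bound $2n-1$ have payoffs that are large compared with the exploration rates. We now fix the payoff scale. Let $N(n,T_X,T_Y)$ be the largest number of distinct rest points in a $2\times n$ game with all payoffs in $[0,1]$.

\begin{theorem}
\label{th:temp}
For all $n\ge2$ and $T_X,T_Y>0$,
\begin{equation}
N(n,T_X,T_Y)\le\min\Bigl\{2n-1,\ 1+\frac6{T_Y}+\ln\Bigl(1+\frac{21}{T_XT_Y}\Bigr)\Bigr\}.
\label{eq:upper}
\end{equation}
If $T_X\le1$, then $N(n,T_X,T_Y)\ge10^{-8}\min\{n,1/T_Y\}$. In particular,
\begin{equation}
N(n,T,T)=\Theta\bigl(\min\{n,1/T\}\bigr)\qquad\text{uniformly in }n\ge2\text{ and }0<T\le1 .
\end{equation}
\end{theorem}

The upper bound rests on Jensen's formula, which was used in a similar way to count the modes of Gaussian mixtures~\cite{Dytso,PW}. Matching examples for that problem appear in~\cite{PW,KK}. Our lower bound is proved in Appendix~\ref{app:low}.

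\medskip
\noindent{\em Proof of the upper bound.} The bound $2n-1$ is part of Theorem~\ref{th:main}. For the second bound, Eq.~\ref{eq:acd} gives $|a_j|\le1/T_X$ and $|c_j|\le1/T_Y$. Multiplying all $w_j$ by a constant does not change $f$, so assume $\sum_jw_j=1$. By Eq.~\ref{eq:fprime},
\begin{equation}
H(x)\equiv x(1-x)Z^2\,(f-L)'=\sum_{j,l}w_jw_l\,e^{(c_j+c_l)x}\Bigl[\tfrac12x(1-x)(a_j-a_l)(c_j-c_l)-1\Bigr].
\end{equation}
The right side is an entire function of $x$ with $H(0)=-1$. On the complex circle $|x|=e$,
\[
|H(x)|\le e^{2e/T_Y}\Bigl(1+\frac{2e(e+1)}{T_XT_Y}\Bigr)\le e^{6/T_Y}\Bigl(1+\frac{21}{T_XT_Y}\Bigr).
\]
By Jensen's formula, the number of zeros of $H$ in $|x|\le1$ is at most the logarithm of this bound. By Rolle's theorem, $f-L$ has at most one more zero in $(0,1)$ than $H$ does. \eop

The two agents play different roles in Eq.~\ref{eq:upper}. Throughout the range $T_Y\le1$, $e^{-1/T_Y}\le T_X\le1$, the maximal number of rest points has order $\min\{n,1/T_Y\}$. In this range the order is set by the exploration rate of the agent with many actions.

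\section{Examples}
\label{sec:ex}

\subsection{Games with three columns}

Our first example has a single NE and five rest points. Take $T_X=T_Y=1$ and the reward pairs $(A_{ij},B_{ji})$
\begin{equation}
\begin{pmatrix}(1,0)&(2,20)&(3,28)\\(0,0)&(0,-80)&(0,-172)\end{pmatrix}.
\end{equation}
The first row is strictly dominant, and the third column is the unique best reply to it. Here ${\bf a}=(1,2,3)$, ${\bf c}=(0,100,200)$ and ${\bf d}=(0,-80,-172)$. To two decimals,
\[
\begin{array}{c|cccc}
x&0.75&0.85&0.90&0.94\\\hline
f(x)&1.01&1.99&2.12&2.88\\
L(x)&1.10&1.73&2.20&2.75
\end{array}
\]
Together with the limits at $0$ and $1$, this shows that $F$ changes sign five times. By Theorem~\ref{th:main} and Proposition~\ref{pr:stab}, there are exactly five rest points, three of them stable.

If the third column is deleted, the first two columns of the table are unchanged to this accuracy. We then have a $2\times2$ game with a single NE and three rest points at $T_X=T_Y$. This corrects the statement in~\cite{KG} that a single NE and equal exploration rates imply a single rest point. Equal rates are in fact no restriction, because rescaling $A$ has the same effect as changing $T_X$ and leaves the NE unchanged.

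Our second example is the $2\times3$ counterpart of the cusp. Take ${\bf a}=(-6,0,6)$, ${\bf c}=(-4,0,4)$ and ${\bf d}=(2,\ln10,-2)$. With $z=4x-2$,
\begin{equation}
f-L=\frac{6\sinh z}{5+\cosh z}-2\artanh\frac z2=-\frac{13}{720}z^5+O(z^7).
\end{equation}
So $x=1/2$ is a rest point of multiplicity five. It is the only rest point by Theorem~\ref{th:main}, and it attracts every trajectory by Theorem~\ref{th:conv}.

\subsection{Other game formats}

For more than two agents, Eq.~\ref{eq:Q} is extended in the usual way: each $Q$-value relaxes toward the expected reward of its action. The cycling games of Shapley~\cite{Shapley} and Jordan~\cite{Jordan} are standard obstacles to learning (see also~\cite{BH,LC}). They show that Theorem~\ref{th:conv} extends to no other format.

\begin{proposition}
\label{pr:formats}
Fix at least two agents, each with at least two actions, and fix positive exploration and learning rates. Unless there are exactly two agents and one of them has two actions, there is a game of this format in which the strategies fail to converge for almost every choice of initial $Q$-values.
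\end{proposition}

\pf If the strategies converge, the $Q$-values converge to a rest point. By the center-stable manifold theorem~\cite[Theorem III.7]{Shub}, if the Jacobian at a rest point has an eigenvalue with positive real part, then the initial points that converge to it form a null set. So it suffices to find a game with a single rest point that has such an eigenvalue.

For the $3\times3$ format take $A=\lambda T_XI$ and $B=\lambda T_YP$, where $P$ is a cyclic permutation matrix and $\lambda>0$. At a rest point, the vectors ${\bf x}$, ${\bf y}$ and $P{\bf x}$ attain their maxima on the same set of indices. This set is invariant under the cyclic shift, so both strategies are uniform. The eigenvalues there include the roots of
\[
(z+\alpha_X)(z+\alpha_Y)=\alpha_X\alpha_Y\lambda^2e^{2\pi i/3}/9 .
\]

For the $2\times2\times2$ format, pay agent $k$ the amount $\lambda T_k$ for matching agent $k+1$ when $k=1,2$, and pay agent 3 the amount $\lambda T_3$ for not matching agent 1. All other rewards are zero. At a rest point the log-odds $u_1,u_2,u_3,-u_1$ have the same sign, so they all vanish. The eigenvalues there include the roots of
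\[
(z+\alpha_1)(z+\alpha_2)(z+\alpha_3)=-\alpha_1\alpha_2\alpha_3\lambda^3/8 .
\]
In both cases one root is asymptotic to a positive multiple of $\lambda e^{i\pi/3}$ as $\lambda\to\infty$. Its real part is therefore positive for large $\lambda$.

Every remaining format is reached from these two by adding agents and actions. An added agent receives zero rewards and affects no one. To add actions, replace an action of agent $k$ by $q$ copies that the other agents treat alike, and lower the reward of each copy by $T_k\ln q$. The subspace on which the copies have equal $Q$-values is invariant, contains every rest point, and carries the original dynamics. So the rest point stays unique and keeps its unstable eigenvalue. \eop

\section{Discussion}
\label{sec:disc}

We have extended the $2\times2$ theory of~\cite{KG} to the largest family of formats in which Boltzmann $Q$-learning always converges. In a $2\times n$ game, the rest points are the critical points of the scalar free energy $\Phi$, and the stable ones are its local minima. The only restrictions on their number, positions and multiplicities are parity and the bound $2n-1$.

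For large $n$, the NE say little about how many outcomes learning can have. A game that is solved by two rounds of strict dominance can have $n$ stable rest points. With bounded payoffs and enough actions, the maximal number of rest points grows in proportion to $1/T$ as exploration is reduced.

Several questions remain. The constants in Theorem~\ref{th:temp} are far apart, and we have not tried to optimize them. We describe which structures occur among all games, but do not give closed formulas for the bifurcation curves of a given game. Finally, our counting arguments use the fact that the rest point equation is scalar. They do not give the maximal number of rest points when both agents have three or more actions.

\appendix

\section{Games with prescribed rest points}
\label{app:real}

Here we prove sufficiency in Theorem~\ref{th:main}. Let $m=2r-1$ with $r\le n$, and let $0<x_1\le\dots\le x_m<1$. Put $\nu_k=\#\{i<k:x_i=x_k\}$ and $\ell_k(\varphi)=\varphi^{(\nu_k)}(x_k)$. A function vanishes on the list, with at least the listed multiplicities, exactly when it is annihilated by $\ell_1,\dots,\ell_m$.

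Let $e_j(x)=e^{j\delta x}$, where $\delta$ is a large parameter. For a smooth function $g$ on $(0,1)$, let $\Delta_j(g)$ be the determinant of the $m\times m$ matrix obtained by applying $\ell_1,\dots,\ell_m$ (rows) to the functions (columns)
\begin{equation}
e_1,\ Le_1,\ \dots,\ e_{j-1},\ Le_{j-1},\ \ g\,e_j,\ \ e_{j+1},\ Le_{j+1},\ \dots,\ e_r,\ Le_r .
\end{equation}
The unpaired column $ge_j$ is in position $2j-1$.

\begin{lemma}
\label{le:det}
If $g(x_{2j-1})>0$, then $\Delta_j(g)>0$ for all sufficiently large $\delta$.
\end{lemma}

\pf For each pair $(e_i,Le_i)$, in positions $k$ and $k+1$ say, subtract $L(x_k)$ times the first column from the second. Column $l$ now has the form $g_l(x)e^{\lambda_l\delta x}$, with integers $\lambda_1\le\dots\le\lambda_m$. The factor $g_l$ is $1$ for the first member of a pair, $L-L(x_{l-1})$ for the second member, and $g$ for the unpaired column.

Let $\xi_1<\dots<\xi_q$ be the distinct points of the list, and let $I_b=\{k:x_k=\xi_b\}$. Divide row $k$ by $\delta^{\nu_k}$. The part of column $l$ in the rows $I_b$ is then $e^{\delta\lambda_l\xi_b}$ times the vector of derivatives of orders $0,\dots,|I_b|-1$, at $z=0$, of
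\begin{equation}
g_l(\xi_b+z/\delta)\,e^{\lambda_lz}.
\label{eq:jet}
\end{equation}
These derivatives are bounded as $\delta\to\infty$.

Apply the Laplace expansion along the row blocks $I_b$. Its terms are indexed by partitions of the columns into sets $J_b$ with $|J_b|=|I_b|$. Each term is a bounded factor times $\exp\bigl(\delta\sum_b\xi_b\sum_{l\in J_b}\lambda_l\bigr)$. By the rearrangement inequality, the largest exponent is $\delta E$ with $E=\sum_k\lambda_kx_k$. It is attained exactly when $J_b$ and $I_b$ carry the same values of $\lambda$, with repetitions, for every $b$. All other terms are exponentially smaller than $e^{\delta E}$.

Call a pair {\em inner} if its two positions lie in the same $I_b$, and {\em split} otherwise. Let $\rho$ be the number of inner pairs. The partitions with maximal exponent arise from $J_b=I_b$ by exchanging the two members of some split pairs. Suppose the second member of the pair in positions $k,k+1$ is assigned to the block of $x_k$. Then Eq.~\ref{eq:jet} and its derivatives at $z=0$ have the expansion
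\[
\delta^{-1}L'(x_k)\,ze^{\lambda_kz}+O(\delta^{-2}).
\]
This happens for every inner pair and for every exchanged pair. So a term with at least one exchange is $O(\delta^{-\rho-1}e^{\delta E})$.

It remains to consider the term $J_b=I_b$, which has sign $+$ in the expansion. Multiply the second member of each inner pair by $\delta$. As $\delta\to\infty$, the functions in Eq.~\ref{eq:jet} then tend to
\begin{itemize}
\item $e^{\lambda z}$, for the first member of a pair;
\item $L'(x_k)\,ze^{\lambda z}$, for the second member of an inner pair;
\item $[L(x_{k+1})-L(x_k)]\,e^{\lambda z}$, for the second member of a split pair;
\item $g(x_{2j-1})\,e^{\lambda z}$, for the unpaired column.
\end{itemize}
All the constant factors are positive. So the minor of each block tends to a positive multiple of the confluent Vandermonde determinant $\prod_{\lambda<\lambda'}(\lambda'-\lambda)^{\mu_\lambda\mu_{\lambda'}}>0$, where $\mu_\lambda\in\{1,2\}$ counts the occurrences of $\lambda$ in that block. The determinant with rescaled rows is therefore $(C+o(1))\,\delta^{-\rho}e^{\delta E}$ with $C>0$. \eop

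Now form the $2r\times2r$ matrix with columns $e_1,Le_1,\dots,e_r,Le_r$, whose rows are $\ell_1,\dots,\ell_m$ followed by evaluation at $x$. Let $F(x)$ be minus its determinant. Then $\ell_k(F)=0$ for every $k$, since two rows coincide. Expansion along the last row gives
\begin{equation}
F(x)=\sum_{j=1}^r\bigl[\Delta_j(L)-\Delta_j(1)L(x)\bigr]e^{j\delta x}.
\end{equation}
By Lemma~\ref{le:det}, all $\Delta_j(1)$ are positive for large $\delta$. So $F$ has the form of Eq.~\ref{eq:F}, with
\[
w_j=\Delta_j(1),\qquad a_j=\Delta_j(L)/\Delta_j(1),\qquad c_j=j\delta .
\]
It has the $2r-1$ prescribed zeros. By the necessity part of the theorem, it has no other zeros and no higher multiplicities.

If $x_1>1/2$, then $L(x_{2j-1})>0$ for every $j$. Lemma~\ref{le:det} with $g=L$ gives $a_j>0$ for large $\delta$, so the first action of $X$ is strictly dominant. Finally, if $r<n$, split one column into $n-r+1$ copies with the same $a_j$ and $c_j$ and with weights summing to $w_j$. This leaves $F$ unchanged. \eop

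\section{Many rest points with bounded payoffs}
\label{app:low}

Here we prove the lower bound in Theorem~\ref{th:temp}. We make $f$ approximate $L$ with exponentially small error, and add an oscillation slightly larger than that error. Approximating an analytic function of a coin's bias at an exponential rate by a bounded function of the tosses is an idea of Nacu and Peres~\cite{NP}. We give a direct construction for the case we need.

Fix an integer $m\ge1$, and set $M=2\cdot10^7m$, $\eta=1/500$ and $\tau_0=\eta/2=10^{-3}$. Give $Y$ the actions $j=0,\dots,M$, with
\begin{equation}
c_j=2j-M,\qquad d_j=\ln\binom Mj-\frac{c_j}2 .
\end{equation}
Let $\zeta_1,\dots,\zeta_M$ be independent signs with mean $\tau=\tanh(x-\frac12)$, and let $S=\sum_i\zeta_i$. Then $w_je^{c_jx}/Z(x)=\mathbb P(S=c_j)$. Writing $a_j=a(c_j)$, we have $f(x)=\mathbb E\,a(S)$.

\paragraph{Estimating powers of $\tau$.} Let $U_k$ be the average of $\zeta_{i_1}\cdots\zeta_{i_k}$ over all $k$-element subsets of indices, with $U_0=1$. It depends only on $S$, and it satisfies $\mathbb EU_k=\tau^k$ and $|U_k|\le1$. For complex $z$ with $|z|=R$,
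\[
\Bigl|\sum_k\binom MkU_kz^k\Bigr|=\prod_i\bigl(1+2\zeta_i\,{\rm Re}\,z+R^2\bigr)^{1/2}\le e^{|S|R+MR^2/2}.
\]
Suppose $|S|\le\eta M$ and $1\le k\le m$, so that $k\le\eta^2M$. Cauchy's estimate with $R=k/(\eta M)$, together with $\binom Mk\ge(M/k)^k$, gives
\begin{equation}
|U_k|\le\eta^k\exp\Bigl(k+\frac{k^2}{2\eta^2M}\Bigr)\le(e^{3/2}\eta)^k\le100^{-k}.
\label{eq:U}
\end{equation}

\paragraph{An oscillating polynomial.} In terms of $\tau$, we have $L(x)=g(\tau)=2\artanh(2\artanh\tau)$. The Taylor coefficients of $g$ at $0$ are nonnegative, and $g(1/4)<2$, $g(1/100)<0.05$. Let $g_m$ be the Taylor polynomial of degree $m$. For $|\tau|\le\tau_0$,
\begin{equation}
|g(\tau)-g_m(\tau)|\le(4\tau_0)^{m+1}g(1/4)\le2\cdot250^{-m-1}.
\label{eq:taylor}
\end{equation}
Let $\pi_m$ be the monic Chebyshev polynomial of degree $m$ for $[-\tau_0,\tau_0]$. Its zeros lie in that interval, and $80^m\pi_m$ takes the values $\pm2\cdot25^{-m}$ alternately at $m+1$ points of the interval. Put $q=g_m+80^m\pi_m=\sum_{k\le m}q_k\tau^k$. Factoring $\pi_m$ into linear terms gives
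\begin{equation}
\sum_k|q_k|\,100^{-k}\le0.05+0.88^m<1,\qquad \sum_k|q_k|\le2\cdot4^m+80.08^m\le90^m .
\label{eq:norms}
\end{equation}

\paragraph{The rewards of $X$.} Define $a(S)=\sum_kq_kU_k$ if $|S|\le\eta M$, and $a(S)=0$ otherwise. Equations~\ref{eq:U} and~\ref{eq:norms} give $|a|\le1$. For $|\tau|\le\tau_0$, Hoeffding's inequality gives
\[
\mathbb P(|S|>\eta M)\le2e^{-M\tau_0^2/2}=2e^{-10m}.
\]
Hence $|f(x)-q(\tau)|\le2\cdot90^me^{-10m}\le2\cdot240^{-m}$. Combining this with Eq.~\ref{eq:taylor},
\begin{equation}
\bigl|f(x)-L(x)-80^m\pi_m(\tau)\bigr|\le4\cdot240^{-m}<2\cdot25^{-m}.
\end{equation}
So $f-L$ alternates in sign at $m+1$ points, and there are at least $m$ distinct rest points.

\paragraph{Bounding the payoffs.} Suppose $n\ge M+1$. Split every column into $b$ or $b+1$ copies of equal weight, where $b=\lfloor n/(M+1)\rfloor$, so that there are $n$ columns in all. Then add $\ln b$ to every $d_j$. Neither step changes $f$. All the numbers $d_j$ and $c_j+d_j$ now lie in the interval $[-M/2-\ln2,\ M/2+M\ln2]$, whose length is less than $2M$. If $T_Y\le1/(2M)$, then after a common shift of the $d_j$ the rewards $B_{j1}=T_Y(c_j+d_j)$ and $B_{j2}=T_Yd_j$ lie in $[0,1]$. If $T_X\le1$, so do $A_{1j}=(1+T_Xa_j)/2$ and $A_{2j}=(1-T_Xa_j)/2$.

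Finally, let $\kappa=\min\{n,1/T_Y\}$ and $m=\lfloor\kappa/(4\cdot10^7)\rfloor$. If $m\ge1$, then $M\le\kappa/2$, so $n\ge M+1$ and $T_Y\le1/(2M)$. Every game has at least one rest point, and therefore $N\ge\max\{1,m\}\ge10^{-8}\kappa$. \eop

\section{Convergence of the sampled algorithm}
\label{app:alg}

We use the following result of Bena\"{\i}m~\cite[Propositions 4.1, 4.2, 6.4 and Theorem 5.7]{Benaim}. Let $z_{k+1}=z_k+\gamma_k[\Theta(z_k)+\omega_{k+1}]$ be a bounded sequence, where $\Theta$ is globally Lipschitz, the $\omega_k$ are bounded martingale differences, and the $\gamma_k$ are as in Eq.~\ref{eq:alg}. Then almost surely its limit set $\Lambda$ is compact, connected, invariant and internally chain transitive for $\dot z=\Theta(z)$. If, moreover, there are finitely many rest points, and some continuous function on $\Lambda$ decreases strictly along every nonstationary orbit in $\Lambda$, then $\Lambda$ consists of rest points.

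\medskip
\noindent{\em Proof of Proposition~\ref{pr:alg}.} Each update in Eq.~\ref{eq:alg} is a convex combination of the old value and a reward. So the $Q$-values stay in a fixed bounded set, and all action probabilities are bounded away from zero. Since $\gamma_k\to0$, the cap is inactive from some deterministic round on. After that round, the conditional mean of the increment of $Q^X_i$ is $\gamma_k\alpha_X[(A{\bf y})_i-Q^X_i]$, and similarly for $Y$. Thus $z_k=(u_k,{\bf v}_k)$ satisfies the hypotheses above, with $\Theta$ the vector field of Eq.~\ref{eq:uv}.

For a point of $\Lambda$, let $x(t)$ be the $x$-coordinate along the complete orbit through it, and define
\[
s=\alpha_Y\int_{-\infty}^0e^{\alpha_Yt}x(t)\,dt\in(0,1).
\]
This is a continuous function on $\Lambda$, and it satisfies $\dot s=\alpha_Y(x-s)$ along orbits. Orbits in $\Lambda$ are bounded in backward time, so Eq.~\ref{eq:decay} forces ${\bf v}={\bf c}s+{\bf d}$ on $\Lambda$. Hence Eq.~\ref{eq:Vdot} holds on $\Lambda$ with $\epsilon=0$.

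If $V$ is constant on a time interval, then $x=s$ on that interval. Then $s$, $u$ and ${\bf v}$ are constant, and the orbit is a rest point. So $V$ decreases strictly along every other orbit in $\Lambda$. It follows that $\Lambda$ is a connected subset of the finite set of rest points, and hence a single rest point. \eop

\end{document}
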